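# A Uniqueness Theorem for the Kronecker Product in the Tensor Dixon Resultant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor Dixon resultant of $d$ matrix polynomials of sizes $n_1,\dots,n_d$ multiplies the entries of Dixon's determinant with the Kronecker product. We ask which other multilinear products could be used. A product that detects common eigenvalues, without making the Dixon matrix identically singular, must have size at least $N=n_1\cdots n_d$. Outside the case of two linear pencils, we prove that a product of size $N$ works if and only if it is the Kronecker product, up to transposing factors and multiplying on both sides by constant invertible matrices. A single multidegree suffices for this conclusion, and no Hermitian structure or equivariance is assumed. We also prove a version for any linear space of coefficients whose determinantal hypersurface is reduced, irreducible and normal, such as the symmetric matrices.

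## 1. Introduction

Models of flutter, delay equations and waveguides lead to polynomial multiparameter eigenvalue problems (PMEPs)
$$P_i(x_1,\dots,x_d)\mathbf v_i=0,\qquad 1\le i\le d,$$
where $P_i$ is an $n_i\times n_i$ matrix polynomial. Graf and Townsend [10] solve these by hiding $x_d$ and forming a Dixon matrix, which is singular when the $P_i$ have a common eigenvalue in the remaining variables.

Dixon's construction is a determinant, so for matrix coefficients one must decide how to multiply its entries. The ordinary matrix product is tried in [10, §2.4] and fails. The Kronecker product succeeds, at the price of blocks of size $N=n_1\cdots n_d$. Is there a smaller product that works, or a different one of the same size? To our knowledge this question has not been considered.

### 1.1. Resultant Products

Let $d\ge2$ and $m=d-1$. We freeze the hidden variable and write $\mathcal P$ for the polynomials in $x_1,\dots,x_m$ of degree at most $\tau_k\ge1$ in $x_k$. Put
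$$D=m!\,\tau_1\cdots\tau_m .$$
Then $D\ge2$ unless $d=2$ and $\tau_1=1$, which is the case of two linear pencils.

Call a linear space $\mathcal M\subseteq\mathbb C^{n\times n}$ *admissible* if $\mathbb C[\mathcal M]/(\det)$ is a normal domain. The full matrix space and the symmetric matrices are admissible by Serre's criterion. Fix admissible spaces $\mathcal M_i\subseteq\mathbb C^{n_i\times n_i}$. A *system* is a tuple $P=(P_1,\dots,P_d)$ with $P_i\in\mathcal P\otimes\mathcal M_i$. A *common eigenvalue* is a point at which every $P_i$ is singular. After homogenizing, this makes sense on $X=(\mathbb P^1)^m\supset\mathbb C^m$.

A *product of size $r$* is a multilinear map $\mu:\mathcal M_1\times\dots\times\mathcal M_d\to\mathbb C^{r\times r}$. With $x^{(k)}=(t_1,\dots,t_k,s_{k+1},\dots,s_m)$, its Dixon function is
$$f_\mu(s,t)=\frac{\sum_\sigma\operatorname{sgn}(\sigma)\,\mu\big(P_1(x^{(\sigma(1))}),\dots,P_d(x^{(\sigma(d))})\big)}{\prod_{k=1}^m(s_k-t_k)},$$
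where $\sigma$ runs over the bijections $\{1,\dots,d\}\to\{0,\dots,m\}$. Its degree is less than $k\tau_k$ in $s_k$ and less than $(d-k)\tau_k$ in $t_k$. Its coefficients therefore form a $Dr\times Dr$ matrix $R_\mu(P)$, with block rows indexed by monomials in $t$ and block columns by monomials in $s$. Equivalently, $R_\mu$ is the multilinear map with
$$R_\mu(p_1A_1,\dots,p_dA_d)=R(p_1,\dots,p_d)\otimes\mu(A_1,\dots,A_d),\tag{1}$$
where $R$ is the scalar Dixon matrix, which is alternating in $p_1,\dots,p_d\in\mathcal P$. The Kronecker product gives the tensor Dixon resultant $R_\otimes$.

We call $\mu$ a *resultant product* for the multidegree $\tau$ if $R_\mu(P)$ is singular whenever $P$ has a common eigenvalue in $\mathbb C^m$, and is nonsingular for at least one $P$. This asks only that a hidden variable solver lose no solutions and produce a regular eigenvalue problem on generic input.

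**Theorem 1.** *Let the spaces $\mathcal M_i$ be admissible, and let $\mu$ be a resultant product of size $r$ for a multidegree $\tau$. Then $r\ge N$. If $r=N$ and $D\ge2$, then*
$$\mu(A_1,\dots,A_d)=U\big(\psi_1(A_1)\otimes\dots\otimes\psi_d(A_d)\big)V,\tag{2}$$
*where $U,V$ are constant invertible matrices and $\psi_i:\mathcal M_i\to\mathbb C^{n_i\times n_i}$ are linear maps with $\det\psi_i(A)=\det A$. Conversely, every such product is a resultant product for every multidegree.*

Call $\mu$ and $U\mu V$ *equivalent*.

**Corollary 2.** *Let $D\ge2$ and let all $n_i\ge2$. For full matrix spaces there are exactly $2^d$ resultant products of size $N$ up to equivalence, namely $A_1\otimes\dots\otimes A_d$ with any subset of the factors transposed. For symmetric matrices the Kronecker product is the only one.*

### 1.2. Structure of the Paper

Section 2 reviews earlier work and proves two lemmas on matrices of linear forms. Section 3 identifies $\det R_\otimes$ and deduces the bound $r\ge N$. Section 4 proves uniqueness. Its main step shows that two common eigenvalues always produce two independent null vectors. Section 5 explains why this step needs the shape of Dixon's construction, and lists the cases that remain open.

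## 2. Background

Throughout, *generic* means lying in a nonempty Zariski open subset of an irreducible variety. Let $\Sigma_i$ be the set of singular matrices in $\mathcal M_i$, and $\Sigma_i^\circ$ its smooth locus. A matrix in $\Sigma_i^\circ$ has nullity one. If $v$ and $w$ are its right and left null vectors, then $E\mapsto w^TEv$ is nonzero on $\mathcal M_i$, and its kernel is the tangent space to $\Sigma_i$.

### 2.1. Determinantal Formulas for Resultants

Kronecker products were used for linear multiparameter problems by Atkinson [1], for two univariate matrix polynomials by Heinig [11], and for PMEPs in [10]. These works show that the Kronecker product suffices.

For scalar polynomials, Dickenstein and Emiris [3] classify the multihomogeneous Bézout formulas that arise from Weyman complexes. Eisenbud and Schreyer [5] construct Bézout formulas from Ulrich sheaves. Kummer and Shamovich [13] prove a converse for representations that satisfy an additional condition on their degeneracy. Theorem 1 concerns the multiplication of matrix coefficients, and makes no assumption about null spaces.

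### 2.2. Linear Preservers

Frobenius [8] proved that a linear map on $\mathbb C^{n\times n}$ that preserves the determinant has the form $A\mapsto UAV$ or $A\mapsto UA^TV$. Corollary 2 is an analogue for the resultant.

The closest result we know is due to Fošner, Huang, Li and Sze [6]. They reach the same normal form for maps of Hermitian matrices that preserve the spectrum of every $A_1\otimes\dots\otimes A_d$, by an argument that relies on orthogonal projections. For complex matrices, preserving the determinant of tensor products is far from enough. If $n_1=n_2=n$ and $\det K=1$, then $(A\otimes I_n)K(B\otimes I_n)$ has the same size and determinant as $A\otimes B$. The choice $K=I$ gives $n$ copies of the ordinary product.

### 2.3. Matrices of Linear Forms

The first lemma is a form of the decomposability criterion of Kerner and Vinnikov [12]. We include a short proof.

**Lemma 3.** *Let $L$ be a square matrix of linear forms with $\det L=fh$, where $f,h$ are coprime and nonconstant. Suppose that every entry of $\operatorname{adj}L$ lies in the ideal $(f,h)$. Then constant row and column operations bring $L$ to the form $\Phi\oplus\Psi$, with $\det\Phi=f$ and $\det\Psi=h$.*

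*Proof.* Write $\operatorname{adj}L=hF+fH$, with $F,H$ homogeneous of degrees $\deg f-1$ and $\deg h-1$. From $hLF+fLH=fhI$ we get $LF=f\Pi$ and $LH=h(I-\Pi)$, where $\Pi$ is constant by degree. Similarly $FL=f\Pi'$ with $\Pi'$ constant, so $\Pi L=L\Pi'$. The matrix
$$L^{-1}\Pi(I-\Pi)=F(I-\Pi)/f=H\Pi/h$$
is polynomial, since $f,h$ are coprime. It has degree $-1$, so it is zero.

Thus $\Pi$ and $\Pi'$ are projections of equal rank, and $L=\Phi\oplus\Psi$ in bases adapted to them. Since $f\Phi^{-1}$ and $h\Psi^{-1}$ are polynomial, $\det\Phi$ divides a power of $f$ and $\det\Psi$ divides a power of $h$. The claim follows after scaling. ∎

The second lemma uses the standard passage from a matrix to its cokernel [4]. It is the only place in the proof of Theorem 1 that needs normality.

**Lemma 4.** *Let $\mathcal M\subseteq\mathbb C^{n\times n}$ be admissible, and let $\Phi:\mathcal M\oplus\mathbb C^e\to\mathbb C^{n\times n}$ be linear with $\det\Phi(A,\kappa)=\det A$. Then $\Phi$ does not depend on $\kappa$.*

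*Proof.* Let $\mathcal O=\mathbb C[\mathcal M]/(\det)$. The cokernel of $\Phi$ is a maximal Cohen–Macaulay module of rank one over the normal domain $\mathcal O[\kappa]$, so it is reflexive. Extension of scalars gives an isomorphism of class groups $\operatorname{Cl}(\mathcal O)\to\operatorname{Cl}(\mathcal O[\kappa])$ [7, §8]. Hence the cokernel is extended from $\mathcal O$. Its fiber dimension at $(0,\kappa)$, which is the nullity of $\Phi(0,\kappa)$, is then independent of $\kappa$. It equals $n$ at $\kappa=0$, so $\Phi(0,\kappa)=0$ for all $\kappa$. ∎

## 3. The Smallest Size of a Resultant Product

Call points of $\mathbb C^m$ *independent* if polynomials in $\mathcal P$ take arbitrary values at them. Any two distinct points are independent. A common eigenvalue of $m$ matrix polynomials is *simple* if their determinants have nonsingular Jacobian there.

**Lemma 5.** *Fix $i$, and let the $P_j$ with $j\ne i$ be generic. They have exactly $DN/n_i$ common eigenvalues in $X$, all simple and all in $\mathbb C^m$. If $D\ge2$, any three of these are independent.*

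*Proof.* The values of the $P_j$ at any point of $X$ are arbitrary. By generic smoothness, the hypersurfaces $\det P_j=0$ therefore meet transversally, and by dimension they do not meet at infinity. The count is the multihomogeneous Bézout number.

Let $y,y',y''$ be distinct. Some polynomial $(x_k-y_k)(x_l-y'_l)$ in $\mathcal P$ is nonzero at $y''$, unless the three points lie on a line parallel to an axis $k$ with $\tau_k=1$. For $m=1$ this is excluded by $D\ge2$. For $m\ge2$, pairs of distinct points on such lines depend on $m+1$ parameters. Making both points common eigenvalues imposes $2m>m+1$ independent conditions, so generically there is no such pair. ∎

The next proposition is the matrix form of the classical orthogonality of Bezoutians at distinct roots [2]. The Jacobian on the diagonal also appears in [14].

**Proposition 6.** *Suppose that $P_2,\dots,P_d$ have $q=DN/n_1$ simple common eigenvalues $y_1,\dots,y_q\in\mathbb C^m$. Then there are invertible matrices $S,T$, independent of $P_1$, such that*
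$$T^TR_\otimes(P)S=P_1(y_1)\oplus\dots\oplus P_1(y_q).$$

*Proof.* Let $\theta_{ik}=\big(P_i(x^{(k-1)})-P_i(x^{(k)})\big)/(s_k-t_k)$. Then
$$\sum_k(s_k-t_k)\theta_{ik}=P_i(s)-P_i(t),\qquad\theta_{ik}(y,y)=\partial_kP_i(y).$$
Subtracting adjacent columns shows that $\pm f_\otimes$ is the Kronecker determinant with rows $(P_i(s),\theta_{i1},\dots,\theta_{im})$.

For $i\ge2$, let $v_{ia},w_{ia}$ be right and left null vectors of $P_i(y_a)$. Let block column $a$ of $S$ be the vector of $s$-monomials at $y_a$, tensored with $I_{n_1}\otimes v_{2a}\otimes\dots\otimes v_{da}$. Define $T$ in the same way from the $t$-monomials and the $w_{ia}$. Block $(a,b)$ of $T^TR_\otimes S$ is then
$$\pm P_1(y_b)\,\det\big(w_{ia}^T\,\theta_{ik}(y_b,y_a)\,v_{ib}\big)_{2\le i\le d,\ 1\le k\le m}.$$

If $a\ne b$, the last matrix annihilates $y_b-y_a$, so the block vanishes. If $a=b$, it is the nonsingular Jacobian up to nonzero row scalings. The matrices $S,T$ are square, and taking $P_1$ constant and invertible shows that they are invertible. It remains to rescale $T$. ∎

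**Proposition 7.** *The polynomial $\rho=\det R_\otimes$ is irreducible, and it vanishes exactly on the systems with a common eigenvalue in $X$. If the $P_j$ with $j\ne i$ are generic, with common eigenvalues $y_a$, then as a polynomial in $P_i$,*
$$\rho=c\prod_a\det P_i(y_a),\qquad c\ne0.\tag{3}$$
*Every resultant product $\mu$ has size $r\ge N$. If $r=N$, then $\det R_\mu$ is a nonzero constant multiple of $\rho$.*

*Proof.* The pairs $(y,P)$ with $y\in X$ a common eigenvalue of $P$ form a bundle over $X$ with irreducible fibers. Its image $Y$ in the space of systems is closed and irreducible, and systems with a common eigenvalue in $\mathbb C^m$ are dense in $Y$.

For generic $P_j$ with $j\ne i$, the slice of $Y$ consists of the $DN/n_i$ distinct irreducible hypersurfaces $\det P_i(y_a)=0$, each of degree $n_i$. So $Y$ is a hypersurface, and its irreducible equation has degree at least $DN$ in each $P_i$.

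By Proposition 6, $\rho$ is nonzero and vanishes on a dense subset of $Y$. It has degree $DN$ in each $P_i$. Hence it is the equation of $Y$, and (3) follows by degree. Finally, $\det R_\mu$ is a nonzero multiple of $\rho$ of degree $Dr$ in each $P_i$. ∎

This proves the first assertion of Theorem 1. Applied to full matrix spaces, it also proves the converse, because the maps $\psi_i$ do not change the common eigenvalues. In passing, it gives the generic nonsingularity of $R_\otimes$ for all $d$, which [10] proves for $d\le3$ and verifies by computer for $d\le10$.

## 4. Theory for Resultant Products of the Smallest Size

In this section $D\ge2$, and $\mu$ is a resultant product of size $N$. Let
$$\mathcal A=\{(y,P):\ y\in\mathbb C^m,\ P_i(y)\in\Sigma_i^\circ\text{ for all }i\}.$$
This is a smooth irreducible variety with dense image in $Y$. Since $\rho$ is irreducible, its gradient is generically nonzero on $Y$. Hence $R_\mu(P)$ has nullity one for generic $(y,P)\in\mathcal A$.

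### 4.1. Composite Systems

We begin with systems for which the null space can be described without knowing $\mu$. For example, let $d=2$, $\tau_1=2$, $P_1=A_0+A_2x^2$ and $P_2=B_0+B_2x^2$. Then
$$R_\mu(P)=-\begin{bmatrix}0&\Delta\\ \Delta&0\end{bmatrix},\qquad\Delta=\mu(A_0,B_2)-\mu(A_2,B_0).$$
The common eigenvalues come in pairs $\pm y$, and the nullity is always even.

In general, let $g=(g_0,\dots,g_m)\in\mathcal P^d$, and let $W_i(z)=\sum_{k=0}^mz_kW_{ik}$ with $W_{ik}\in\mathcal M_i$. Write $W\circ g$ for the system with entries $W_i(g(x))$. By (1),
$$R_\mu(W\circ g)=R(g)\otimes\Delta_\mu(W),\qquad\Delta_\mu(W)=\sum_\sigma\operatorname{sgn}(\sigma)\,\mu(W_{1\sigma(1)},\dots,W_{d\sigma(d)}).\tag{4}$$
At such a system, the derivative $\mathrm dR_\mu$ turns out to be diagonal between the two null spaces.

**Proposition 8.** *Let $(W,g)$ be generic subject to $W_{i0}\in\Sigma_i^\circ$ for all $i$. Put $P^*=W\circ g$, and let $y_1,\dots,y_D$ be the common zeros of $g_1,\dots,g_m$. Then the right and left null spaces of $R_\mu(P^*)$ have bases $\mathbf s_1,\dots,\mathbf s_D$ and $\mathbf t_1,\dots,\mathbf t_D$ such that, for every system $Q$,*
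$$\mathbf t_a^T\,\mathrm dR_\mu(Q)\,\mathbf s_b=\delta_{ab}\,\ell_a(Q).$$
*Any two or three of the linear forms $\ell_a$ are linearly independent. The projection $(y,P)\mapsto P$ identifies the tangent space of $\mathcal A$ at $(y_a,P^*)$ with $\ker\ell_a$.*

*Proof.* Since $g$ is generic, $R(g)$ is invertible and $g:X\to\mathbb P^m$ is a surjective morphism. By (4) and Proposition 7, $\det\Delta_\mu$ is a nonzero constant multiple of $\det\Delta_\otimes$. Both vanish exactly when the $W_i$ have a common eigenvalue in $\mathbb P^m$.

After a linear change of the variables $z$, the tuple $W_2,\dots,W_d$ is generic. It therefore has $N/n_1$ distinct common eigenvalues $\zeta$, and by degree $\det\Delta_\otimes$ is proportional to $\prod_\zeta\det W_1(\zeta)$ as a polynomial in $W_1$. At our $W$, only the factor with $\zeta=(1:0:\dots:0)$ vanishes, and its gradient is nonzero. So both $\det\Delta_\otimes$ and $\det\Delta_\mu$ have nonzero gradient at $W$, and both matrices have nullity one.

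Let $v_i,w_i$ be right and left null vectors of $W_{i0}$. Those of $\Delta_\otimes(W)$ are $\bigotimes v_i$ and $\bigotimes w_i$. By Jacobi's formula, the right and left null vectors $\xi,\eta$ of $\Delta_\mu(W)$ can be scaled so that
$$\eta^T\,\mathrm d\Delta_\mu\,\xi=\Big(\bigotimes w_i\Big)^T\mathrm d\Delta_\otimes\Big(\bigotimes v_i\Big).$$
Let $G$ be the $d\times m$ matrix with entries $w_i^TW_{ik}v_i$, $k\ge1$. Let $\gamma_i$ be $(-1)^{i-1}$ times its minor without row $i$. Expanding the right side gives, for $E\in\mathcal M_i$ placed in slot $i$,
$$\eta^T\Delta_\mu(W_1,\dots,z_kE,\dots,W_d)\,\xi=\delta_{k0}\,\gamma_i\,w_i^TEv_i.\tag{5}$$
The gradient is nonzero, so $\gamma\ne0$. Thus $G$ has rank $m$, and $\gamma$ spans its left null space.

Now let $Q$ have entry $pE$ in slot $i$, with $p\in\mathcal P$, and zero in the other slots. Since $R$ is alternating, (1) gives
$$\mathrm dR_\mu(Q)=\sum_{k=0}^mR(g_0,\dots,g_{k-1},p,g_{k+1},\dots,g_m)\otimes\Delta_\mu(W_1,\dots,z_kE,\dots,W_d).$$
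By (5), only the term $k=0$ survives multiplication by $I\otimes\eta^T$ and $I\otimes\xi$. The scalar case of Proposition 6 gives invertible $S,T$ with $T^TR(p,g_1,\dots,g_m)S=\operatorname{diag}(p(y_a))$. By (4), the vectors $\mathbf s_a=Se_a\otimes\xi$ and $\mathbf t_a=Te_a\otimes\eta$ are bases of the null spaces. By linearity, the required identity holds for all $Q$, with
$$\ell_a(Q)=\sum_i\gamma_i\,w_i^TQ_i(y_a)v_i.$$
The independence of these forms follows from the scalar case of Lemma 5.

Finally, $(y_a,P^*)\in\mathcal A$ because $P_i^*(y_a)=g_0(y_a)W_{i0}$. Let $J$ be the invertible Jacobian of $g_1,\dots,g_m$ at $y_a$. A pair $(\dot y,Q)$ is tangent to $\mathcal A$ there exactly when
$$w_i^TQ_i(y_a)v_i+(GJ\dot y)_i=0\quad\text{for all }i.$$
These equations have a solution $\dot y$ exactly when $\ell_a(Q)=0$, and it is then unique. ∎

### 4.2. Two Common Eigenvalues

Nullity can drop under perturbation, so (4) says nothing by itself about systems that are not composite. To reach those, we use the fact that the points $y_a$ can be permuted by moving $g$.

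**Proposition 9.** *If $P$ has two distinct common eigenvalues in $\mathbb C^m$, then $R_\mu(P)$ has nullity at least two.*

*Proof.* Let $\mathcal C$ consist of the triples $(W,g,y)$, where $(W,g)$ is as in Proposition 8 and $y$ is one of the $y_a$. Let $\mathcal C_2$ consist of the tuples $(W,g,y,y')$ with two distinct such points. For $k\ge1$, the conditions $g_k(y)=g_k(y')=0$ are independent linear conditions on $g$. Hence $\mathcal C$ and $\mathcal C_2$ are open subsets of vector bundles over irreducible varieties, and are irreducible. The projection $\mathcal C_2\to\mathcal C$ is onto, with fibers of size $D-1\ge1$. These facts persist when we shrink the open set of pairs $(W,g)$.

*Step 1: factoring the adjugate.* Let $Z\subseteq\mathcal A$ be the closure of the image of $\mathcal C$ under $(W,g,y)\mapsto(y,W\circ g)$. The local ring of $\mathcal A$ along $Z$ is regular, hence a unique factorization domain. On $\mathcal A$, the matrix $\operatorname{adj}R_\mu$ has generic rank one. Therefore
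$$\operatorname{adj}R_\mu=\mathbf u\,\tilde{\mathbf u}^T,$$
with vectors $\mathbf u,\tilde{\mathbf u}$ that are regular on an open set $\mathcal A'$ meeting $Z$. They satisfy $R_\mu\mathbf u=0$ and $\tilde{\mathbf u}^TR_\mu=0$. After shrinking, $\mathcal C$ maps into $\mathcal A'$, and each of the two vectors has constant order of vanishing on the image.

*Step 2: the lowest order terms.* Take a point of $\mathcal C$, and number the zeros so that $y=y_1$. Extend the null bases of Proposition 8 to bases of the whole space. Then $R_\mu(P^*+Q)$ takes the form
$$\begin{bmatrix}M+O(\|Q\|)&O(\|Q\|)\\O(\|Q\|)&\operatorname{diag}(\ell_a(Q))+O(\|Q\|^2)\end{bmatrix},$$
with $M$ invertible. It follows that, for some $c\ne0$,
$$\operatorname{adj}R_\mu(P^*+Q)=c\sum_a\Big(\prod_{b\ne a}\ell_b(Q)\Big)\mathbf s_a\mathbf t_a^T+O(\|Q\|^D).$$
On the tangent space $\ker\ell_1$, only the term $a=1$ remains. The lowest order terms of $\mathbf u$ and $\tilde{\mathbf u}$ at $(y_1,P^*)$ are therefore $\alpha\,\mathbf s_1$ and $\beta\,\mathbf t_1$, where $\alpha,\beta$ are homogeneous polynomials on $\ker\ell_1$ with
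$$\alpha\beta=c\,\ell_2\cdots\ell_D.\tag{6}$$
On $\ker\ell_1$, the factors on the right are nonzero and pairwise nonproportional.

*Step 3: one of $\alpha,\beta$ is constant.* Consider the points $(W,g,y_1,y_b)\in\mathcal C_2$ at which $\ell_b$ divides $\alpha$. They form a closed set, because the condition says that a Taylor term of $\mathbf u$ of fixed degree vanishes on $\ker\ell_1\cap\ker\ell_b$.

If $\deg\alpha>0$, this set maps onto $\mathcal C$ by (6). It then has the same dimension as the irreducible variety $\mathcal C_2$, so it equals $\mathcal C_2$. Thus every $\ell_b$ with $b\ge2$ divides $\alpha$, and $\beta$ is constant.

*Step 4: leaving the composite systems.* Suppose that $\alpha$ is constant. The other case is identical, with left null vectors. Applying Step 2 with $y=y_1$ and with $y=y_2$, we see that $\mathbf u(y_1,P^*)$ and $\mathbf u(y_2,P^*)$ are nonzero multiples of $\mathbf s_1$ and $\mathbf s_2$. In particular they are independent.

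Consider all triples $(y,y',P)$ in which $y\ne y'$ are common eigenvalues of $P$ in $\mathbb C^m$. They form an irreducible variety, since the values of $P$ at two points can be prescribed freely. On a nonempty open subset of it, $\mathbf u(y,P)$ and $\mathbf u(y',P)$ are defined and independent, so the nullity is at least two. This is a closed condition, so it holds on the whole variety. ∎

### 4.3. Common Null Vectors

For the Kronecker product, the vector $v_1\otimes\dots\otimes v_d$ is annihilated as soon as one factor annihilates its $v_i$. We now find a vector with this property for $\mu$.

**Proposition 10.** *For any $A_1\in\Sigma_1,\dots,A_d\in\Sigma_d$, there is a vector $\mathbf z\ne0$ such that*
$$\mu(E_1,\dots,E_{i-1},A_i,E_{i+1},\dots,E_d)\,\mathbf z=0$$
*for every $i$ and all $E_j\in\mathcal M_j$.*

*Proof.* Fix $i$ and generic $P_j$ with $j\ne i$, and let $y_1,\dots,y_q$ be their common eigenvalues in any order. Regard $L=R_\mu(P)$ as a matrix of linear forms in $P_i$. By (3), $\det L$ is proportional to $f_1\cdots f_q$, where $f_a=\det P_i(y_a)$.

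By Lemma 5, the values of $P_i$ at any two or three of the $y_a$ are independent variables. So $(f_1,f_b)$ is a prime ideal for $b\ge2$, and it contains no other $f_a$. By Proposition 9, it contains every entry of $\operatorname{adj}L$. If an entry is congruent to $e\,f_2\cdots f_{b-1}$ modulo $f_1$, it follows that $e\in(f_1,f_b)$. By induction on $b$, every entry lies in $(f_1,f_2\cdots f_q)$.

Lemmas 3 and 4 now show that, in bases independent of $P_i$,
$$L=\Phi(P_i(y_1))\oplus\Psi(P_i),\qquad\det\Phi(A)=\det A,$$
with $\Phi$ linear. Consequently, for generic $(y,P)\in\mathcal A$ and every $i$:

> $(*)$ The null vector of $R_\mu(P)$ remains a null vector when $P_i$ is replaced by any $Q_i$ with $Q_i(y)\in\mathbb C\,P_i(y)$.

Take $y$ and the $A_i\in\Sigma_i$ generic. Let $\Lambda$ be the linear space of systems $Q$ with $Q_i(y)\in\mathbb CA_i$ for all $i$. For generic $P,Q\in\Lambda$, pass from $P$ to $Q$ by changing one entry at a time. Every intermediate system is generic, so it has nullity one and satisfies $(*)$. The null vector therefore never changes. By density, there is one vector $\mathbf u_0\ne0$ with $R_\mu(Q)\mathbf u_0=0$ for all $Q\in\Lambda$. Let $\mathbf z\in\mathbb C^N$ be a nonzero block of $\mathbf u_0$.

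Given $i$, choose $p_1,\dots,p_d\in\mathcal P$ with no common zero in $X$ and with $p_j(y)=0$ for $j\ne i$. A translate of a generic tuple will do. The matrix $R(p)$ is invertible by the scalar case of Proposition 7. The system with entries $p_iA_i$ and $p_jE_j$ for $j\ne i$ lies in $\Lambda$. By (1), the matrix $\mu(E_1,\dots,A_i,\dots,E_d)$ annihilates every block of $\mathbf u_0$, and hence $\mathbf z$.

This proves the claim for generic $A_i$. The existence of $\mathbf z$ is the rank deficiency of a matrix that is linear in $(A_1,\dots,A_d)$, so the claim holds for all $A_i\in\Sigma_i$. ∎

### 4.4. Recovering the Kronecker Product

*Proof of Theorem 1.* Only (2) remains. Choose generic $B_i\in\mathcal M_i$ and generic $p_i\in\mathcal P$. The system $(p_1B_1,\dots,p_dB_d)$ has no common eigenvalue in $X$. By (1) and Proposition 7, $\mu(B_1,\dots,B_d)$ is invertible, and we may assume that it is the identity. Put
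$$\varphi_i(A)=\mu(B_1,\dots,B_{i-1},A,B_{i+1},\dots,B_d).$$

For generic $A_i\in\mathcal M_i$, the polynomial $\det(A_i-\lambda B_i)$ has $n_i$ distinct roots. Choose one root $\lambda_i$ for each $i$, and apply Proposition 10 to the matrices $A_i-\lambda_iB_i$. This gives $\mathbf z\ne0$ with
$$\varphi_i(A_i)\mathbf z=\lambda_i\mathbf z\quad(1\le i\le d),\qquad\mu(A_1,\dots,A_d)\mathbf z=\lambda_1\cdots\lambda_d\,\mathbf z.$$
The $N$ choices of roots give joint eigenvectors with distinct tuples of eigenvalues, so these vectors form a basis. Hence $\varphi_i(A_i)$ commutes with $\varphi_j(A_j)$ for $i\ne j$, and
$$\mu(A_1,\dots,A_d)=\varphi_1(A_1)\cdots\varphi_d(A_d).$$
By density, both statements hold for all $A_1,\dots,A_d$.

Let $\mathfrak A_i$ be the unital algebra generated by $\varphi_i(\mathcal M_i)$. A nonzero proper subspace invariant under all the $\mathfrak A_i$ would make $R_\mu$ block triangular, contradicting the irreducibility of $\rho$. So $\mathbb C^N$ is a simple module over $\mathfrak A_1\otimes\dots\otimes\mathfrak A_d$. Over $\mathbb C$, such a module is a tensor product of simple $\mathfrak A_i$-modules. Thus, after a similarity,
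$$\varphi_i=I\otimes\dots\otimes\psi_i\otimes\dots\otimes I,$$
where $\psi_i$ has size $r_i$ and $r_1\cdots r_d=N$.

For generic $A_i$, the matrix $\psi_i(A_i)$ has the $n_i$ distinct roots above among its eigenvalues. Hence $r_i\ge n_i$ for every $i$, which forces $r_i=n_i$. Multiplying the roots gives $\det\psi_i(A_i)=\det A_i/\det B_i$. Rescaling each $\psi_i$ yields (2). ∎

*Proof of Corollary 2.* For full matrix spaces, apply Frobenius's theorem to each $\psi_i$ and absorb the constant factors into $U$ and $V$. The $2^d$ resulting products are inequivalent. Indeed, the matrices $\mu(I,\dots,A,\dots,I)$ with $Ae_1=0$ have a common right null vector exactly when that slot is not transposed.

For symmetric matrices of size $n\ge2$, the ring $\mathbb C[\mathcal M]/(\det)$ has class group $\mathbb Z/2$ by a theorem of Goto [9]. The cokernels of $A$ and $\psi_i(A)$ are reflexive of rank one and are not free, so they are isomorphic. Both presentations are minimal at the origin. Hence $\psi_i(A)=U_i(A)\,A\,V_i(A)$, with $U_i,V_i$ regular and invertible near the origin. Comparing linear terms gives $\psi_i(A)=U_i(0)AV_i(0)$. ∎

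## 5. The Limits of Uniqueness

### 5.1. The Determinant Alone Does Not Control the Nullity

Proposition 9 is false for general multilinear matrices whose determinant is the resultant. Take scalar cubics $\sum a_ix^i$ and $\sum b_ix^i$, and put $[ij]=a_ib_j-a_jb_i$. Let $\vartheta=3[03]-[12]$, their classical bilinear invariant, and set
$$B=\begin{bmatrix}[01]&[02]&[03]\\ [02]&[03]+[12]&[13]\\ [03]&[13]&[23]\end{bmatrix},\qquad K=\begin{bmatrix}0&0&1\\0&-2&0\\1&0&0\end{bmatrix}.$$
Up to sign, $B$ is the Dixon matrix. The Plücker relation $[01][23]-[02][13]+[03][12]=0$ gives
$$\det(B+tK)=\det B+\vartheta t^2+2t^3.$$
So $B'=B-\tfrac12\vartheta K$ is bilinear and alternating in the two cubics, and has the same determinant as $B$.

The cubics $x$ and $x^2$ have the two common roots $0$ and $\infty$, yet $B'$ has rank two there. By semicontinuity, $B'$ has nullity one at a generic pair with two common roots. We make no claim that this identity is new. It shows that the proof of Proposition 9 must use more than the value of $\det R_\mu$.

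### 5.2. Remaining Cases

Two questions are left open. First, for two linear pencils we have $D=1$, and composite systems give no information. We do not classify the products of size $N$ that are only required to work in this degree. A product of size $N$ that also works for two quadratics is covered by Theorem 1.

Second, we do not classify larger products. If $R_\mu$ is singular exactly on the systems with a common eigenvalue in $X$, then $\det R_\mu$ is a constant times a power of $\rho$, so $N$ divides $r$. Block triangular products with diagonal blocks of the form (2) give examples of every such size. Thus, for $D\ge2$, any product that gives an exact resultant and is not of the form (2) at least doubles the size of the Dixon matrix.
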